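# Alternating Least Squares Completes Incoherent Low-Rank Matrices from a Random Start, on One Node or over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion is a standard problem in decentralized optimization on the Stiefel manifold. Alternating least squares (ALS) treats it without a stepsize, a penalty or a retraction. We prove that plain ALS converges from a Gaussian start, reusing the same observations throughout, with no clipping or regularization.

Let a $p\times m$ matrix of known rank $r$ be $\mu$-incoherent with condition number $\kappa$, and observe each entry independently with probability $q\le1/2$. Put $d=q\min\{p,m\}$ and $p_+=\max\{p,m\}$. If
$$\log d\ge C\sqrt{\log p_+\cdot\log(2\mu r\kappa\log p_+)},$$
then with probability $1-O(d^{-c})$ ALS reaches relative error $\epsilon$ in $O(\log(p_+/\epsilon)/\log d)$ iterations. For square matrices with $\mu r\kappa=p^{o(1)}$, therefore, $p^{1+o(1)}$ entries suffice.

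The guarantee persists when the columns are split arbitrarily among $n$ connected nodes that initialize independently, using $O(\log(np_+)/\text{spectral gap})$ gossip rounds per iteration. We also locate the end of the burn-in to within one iteration and treat bounded independent noise. An example shows that the iterates can become far more coherent than the matrix. We do not reach polylogarithmic $d$.

## 1 Introduction

In decentralized matrix completion, the columns $y_j$ of a partially observed matrix $Y\in\mathbb R^{p\times m}$ are divided among $n$ nodes. Node $i$ holds the columns indexed by $\mathcal J_i$ and sees column $j$ on a set $\Omega_j$ of rows. The nodes seek a common orthonormal basis by solving
$$
\min_{X\in\operatorname{St}(p,r)} f(X)=\sum_{i=1}^n\sum_{j\in\mathcal J_i}\ \min_{h\in\mathbb R^r}\tfrac12\|X_{\Omega_j}h-y_{j,\Omega_j}\|^2 .\tag{1}
$$

Li and Hu (2026) introduced PLADOS, a landing method that needs neither a retraction nor a tuned penalty, and ran it on (1) from a random basis. Their method still has a tuned stepsize and needs the nodes to start near a common point. Its guarantee is stationarity for smooth objectives, whereas the goal in (1) is recovery and $f$ is singular wherever some $X_{\Omega_j}$ loses rank.

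Problem (1) admits a method with nothing to tune. ALS solves for the coefficients $h$ with $X$ fixed, and then for $X$ with the coefficients fixed. This is a unit gradient step on $f$ in which each row is preconditioned by its own Gram matrix. The resulting subspaces do not depend on the choice of basis, so orthogonality never has to be restored.

The obstacle is that ALS is not understood even on one node. The classical guarantees add a spectral start, fresh samples at each iteration, or a device that limits the row norms. From a random start, the early iterates consist almost entirely of sampling noise that depends on the very observations being reused.

We therefore ask whether plain ALS, started at random, completes the matrix. We prove that it does for incoherent matrices under independent sampling, once condition (2) below holds. We know of no earlier guarantee of this kind for unmodified ALS, even at rank one.

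### 1.1 Related Work

**Alternating minimization.** Jain et al. (2013) and Hardt (2014) prove recovery using a spectral start and fresh samples. Sun and Luo (2016) reuse the samples, with a regularizer and a spectral start. Li et al. (2016) give a guarantee that includes random starts, for a variant that clips rows at every iteration. Gamarnik and Misra (2016) treat positive rank-one matrices from a positive start.

The closest result is that of Lee and Stöger (2023), who analyze randomly initialized ALS for rank-one sensing with dense Gaussian measurements. Chandrasekher et al. (2024) treat a rank-one Gaussian model with fresh samples.

**Gradient methods.** Ge et al. (2016) show that a regularized completion loss has no spurious local minima. Ma et al. (2020) show by a leave-one-out argument that spectrally initialized gradient descent stays incoherent. Small random starts are analyzed for symmetric completion by Kim and Chung (2023) and Ma and Fattahi (2024). These works, and that of Cai et al. (2026), concern other algorithms and need fewer samples than we do when $\mu,r,\kappa$ are fixed.

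**Decentralized completion.** Gossip methods for completion appear in Ling et al. (2012) and Mishra et al. (2019). General methods on the Stiefel manifold guarantee stationarity (Chen et al., 2021; Li and Hu, 2026). Abbasi and Vaswani (2024) prove recovery with a central server, a spectral start and fresh samples. Table 1 compares representative results.

*Table 1: Guarantees for alternating least squares.*

| Work | Problem | Rank | Random start | Reuses samples | No clipping or regularizer |
|---|---|---|---|---|---|
| Jain et al. (2013) | completion | $r$ | × | × | × |
| Sun and Luo (2016) | completion | $r$ | × | ✓ | × |
| Li et al. (2016) | weighted approximation | $r$ | ✓ | ✓ | × |
| Lee and Stöger (2023) | Gaussian sensing | 1 | ✓ | ✓ | ✓ |
| **This paper** | completion | $r$ | ✓ | ✓ | ✓ |

### 1.2 Contributions

All results are under Assumptions 2.1–2.3.

- **Global convergence of plain ALS.** From a Gaussian start, ALS recovers the matrix, exactly in the limit if there is no noise (Theorem 3.4). Its burn-in lasts about $\log(1/q)/(2\log d)$ iterations, and this count is sharp (Corollary 3.5).

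- **Decentralized recovery without tuning.** The same guarantee holds for every partition of the columns, with no shared initial point and no bound on heterogeneity. It uses an explicit number of gossip rounds per iteration. For balanced partitions with $n\le qm/r$, the cost of the local solves decreases linearly in $n$ (Corollary 3.6).

- **A description of the burn-in.** Each iterate is the sum of a signal-free nonlinear iterate, an explicit growing signal, and an error that is small relative to that signal (Theorem 3.2). This also shows that ALS need not keep its iterates incoherent up to logarithmic factors (Proposition 3.7).

Following the signal with an auxiliary sequence is an idea of Chen et al. (2019) and Lee and Stöger (2023). Our resampling step is a form of the leave-one-out method of Ma et al. (2020). The new ingredients are the signal-free iteration and the use of its oddness in the starting point.

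## 2 Problem Formulation and Decentralized ALS

We write $X_a$ for row $a$ of $X$ and $\|\cdot\|$ for the spectral norm. For a matrix with $p'$ rows, put
$$|X|_\infty=\sqrt{p'}\max_a\|X_a\|,\qquad\text{so that}\qquad\|X\|_F\le|X|_\infty\le\sqrt{p'}\,\|X\|_F .$$
The subspace distance is $d_s(X,U)=\min_{Q^\top Q=I_r}\|X(X^\top X)^{-1/2}-UQ\|_F$. Let $p_-=\min\{p,m\}$ and $p_+=\max\{p,m\}$.

### 2.1 Assumptions

**Assumption 2.1 (Data).** We have $Y=Y^\star+E$, where $Y^\star=U\Sigma V^\top$ is a singular value decomposition of rank $r$, scaled so that $\|\Sigma\|=1$ and $\|\Sigma^{-1}\|=\kappa$. Both $|U|_\infty^2$ and $|V|_\infty^2$ are at most $\mu r$. The entries of $E$ are independent and centered, with $|E_{aj}|\le\nu/\sqrt{pm}$.

The noiseless case is $\nu=0$.

**Assumption 2.2 (Sampling).** Entry $(a,j)$ is observed when $\delta_{aj}=1$. The $\delta_{aj}$ are independent Bernoulli variables with mean $q\le1/2$, independent of $E$. With $d=qp_-\ge2$ and $\Pi=2\mu r\kappa(1+\nu)\log p_+$,
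$$
(\log d)^2\ge c_0\,\log p_+\,\log\Pi ,\tag{2}
$$
where $c_0$ is a sufficiently large absolute constant.

By (2), we may fix a number $\beta$ with
$$\Pi^{\log p_+/\log d}\le\beta\le d^{1/c_0}.$$
The failure probability will be $2/\beta$. The expected number of observations is $dp_+$.

**Assumption 2.3 (Network).** The sets $\mathcal J_i$ partition the columns. The gossip matrix $W$ is symmetric and doubly stochastic, and $\sigma_2(W)=\|W-\mathbf 1\mathbf 1^\top/n\|<1$.

### 2.2 The algorithm

**Algorithm 1 (Decentralized ALS).** Fix any integer $t\ge\log(np_+^2)/(1-\sigma_2(W))$. Each node independently draws rows $H^{(0)}_j\sim\mathcal N(0,I_r/m)$ for its own columns. For $k=0,1,\dots$, node $i$ performs these steps.

1. For each row $a$, form $\sum_{j\in\mathcal J_i}\delta_{aj}(H^{(k)}_j)^\top H^{(k)}_j$ and $\sum_{j\in\mathcal J_i}\delta_{aj}Y_{aj}H^{(k)}_j$.
2. Apply $t$ gossip rounds to these sums, obtaining $G_{i,a}$ and $b_{i,a}$.
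3. Set $X^{(i,k)}_a=b_{i,a}G_{i,a}^{-1}$.
4. For $j\in\mathcal J_i$, let $H_j^{(k+1)}$ minimize $\sum_a\delta_{aj}(X_a^{(i,k)}h^\top-Y_{aj})^2$ over row vectors $h$.

The estimate $\widehat Y^{(k)}$ has column $j$ equal to $X^{(i,k)}(H_j^{(k)})^\top$ for $j\in\mathcal J_i$. For $n=1$ this is ordinary ALS. We assume exact arithmetic.

Two properties will be used throughout. First, step 3 solves a least-squares problem in which the columns of node $i'$ have weight $\theta=n(W^t)_{ii'}$, and
$$
|\theta-1|\le n\,\sigma_2(W)^t\le p_+^{-2}.\tag{3}
$$
Second, multiplying the input of a least-squares step on the right by an invertible $S$ multiplies its output by $S^{-\top}$. Hence only the span of $H^{(0)}$ matters. In particular, the results cover a Gaussian start of any scale and a uniformly random orthonormal start.

## 3 Convergence Analysis

We first remove the signal from the iteration and control what remains. We then restore the signal and follow its growth until a local contraction takes over. Proofs are in Appendices A–C.

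Define
$$
k_*=1+\Big\lceil\frac{\log(1/q)}{2\log d}\Big\rceil,\qquad L=2k_*,\qquad\eta=d^{-1/2}.
$$
Then $L\le4\log p_+/\log d$, so $\Pi^L\le\beta^4$.

The letter $C$ denotes absolute constants that do not depend on $c_0$. We write $x\lesssim y$ for $x\le\Pi^Cy$, and $x\lesssim_\beta y$ for $x\le\beta^Cy$. A loss of $\Pi^C$ in each of $L$ steps thus costs only $\beta^C$ in total. We choose $c_0$ last, so each product of a power of $\beta$ and a positive power of $\eta$ that occurs below is as small as needed.

### 3.1 The signal-free scheme

Define $p\times m$ matrices by
$$\Xi_{aj}=\delta_{aj}/q-1,\qquad A_{aj}=\delta_{aj}Y_{aj}/q,\qquad N=A-Y^\star .$$
We index half-steps by $\ell$ and use one notation for both kinds:

| | inputs | $p_\ell$ | $U_\ell$ | $A_\ell,\ N_\ell,\ \Xi_\ell$ |
|---|---|---|---|---|
| $\ell=2k$ | $H^{(k)}$ | $m$ | $V$ | $A,\ N,\ \Xi$ |
| $\ell=2k+1$ | $X^{(1,k)},\dots,X^{(n,k)}$ | $p$ | $U$ | $A^\top,\ N^\top,\ \Xi^\top$ |

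Thus $A_\ell=U_{\ell+1}\Sigma U_\ell^\top+N_\ell$. For $j\le p_{\ell+1}$, let $Q_j$ be the diagonal matrix carrying row $j$ of $\Xi_\ell$, and put
$$F_j(X)=X^\top Q_jX,\qquad G_j(X)=X^\top X+F_j(X).$$
The unweighted half-step $T_\ell$ has rows $T_\ell(X)_j=(A_\ell X)_jG_j(X)^{-1}$. Consequently
$$
\big(T_\ell(X)X^\top X\big)_j=(A_\ell X)_j\big(I-G_j(X)^{-1}F_j(X)\big).\tag{4}
$$

Let $\eta_0=(qm)^{-1/2}\le\eta$, and let $\eta_\ell=\eta$ for $\ell\ge1$. The *signal-free scheme* replaces $A_\ell$ by $N_\ell$ in (4) and rescales:
$$
Z_0=H^{(0)},\qquad (Z_{\ell+1})_j=\eta_\ell^{-1}(N_\ell Z_\ell)_j\big(I-G_j(Z_\ell)^{-1}F_j(Z_\ell)\big).\tag{5}
$$

**Lemma 3.1 (Signal-free scheme).** Under Assumptions 2.1 and 2.2, with probability at least $1-1/p_+$, the data lie in the set $\mathcal D$ of Lemma A.2, the matrices $Z_0,\dots,Z_L$ are well defined, and for all $\ell\le L$ and all $j$,
$$
|Z_\ell|_\infty+\sigma_{\min}(Z_\ell)^{-1}\lesssim_\beta1,\qquad|N_\ell Z_\ell|_\infty\lesssim_\beta\eta_\ell,
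$$
$$
\|U_\ell^\top Z_\ell\|\lesssim_\beta\eta_\ell\sqrt q,\qquad\big\|[Z_\ell,U_\ell]^\top Q_j[Z_\ell,U_\ell]\big\|\lesssim_\beta\eta .
$$

For fixed data, $Z_\ell$ is an odd function of the start, and it is Lipschitz on the relevant set. Its linear functionals therefore concentrate around zero, although $Z_\ell$ depends strongly on the data.

### 3.2 Growth of the signal

Let $\gamma_0=m^{-1/2}$ and $\gamma_{\ell+1}=\gamma_\ell/\eta_\ell$. Then $\gamma_\ell=\sqrt q\,d^{(\ell-1)/2}$ for $\ell\ge1$, and $\eta^{-1}\le\gamma_L<\eta^{-3}$. Define
$$M_0=0,\qquad M_\ell=\gamma_\ell\,\Sigma^\ell\big(\sqrt m\,V^\top Z_0\big)\quad(\ell\ge1).$$

**Theorem 3.2 (Decomposition of the iterates).** Under Assumptions 2.1–2.3, with probability at least $1-2/\beta$, the conclusions of Lemma 3.1 hold together with the following.

1. For $1\le\ell\le L$, all singular values of $M_\ell$ are within a factor $\beta^C$ of $\gamma_\ell$.
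2. For $0\le\ell\le L$, the inputs of half-step $\ell$ are well defined, and there is an invertible $S_\ell$ such that each input $X$ satisfies
$$
\big|XS_\ell-Z_\ell-U_\ell M_\ell\big|_\infty\lesssim_\beta\eta\,\gamma_\ell .\tag{6}
$$

The error in (6) is small compared with the signal even when the signal is far smaller than $Z_\ell$. This precision is the reason for keeping the nonlinearity in (5).

### 3.3 Local contraction and rates

Let
$$\operatorname{err}_k=\|\widehat Y^{(k)}-Y^\star\|_F+\max_i d_s(X^{(i,k)},U).$$

**Lemma 3.3 (Local contraction).** Under Assumptions 2.1–2.3, suppose the data lie in $\mathcal D$ and $|H^{(k_0)}S-V|_\infty\le\eta^{3/4}$ for some invertible $S$. Then all later iterates are well defined, and for $k\ge k_0$,
$$\operatorname{err}_k\lesssim\eta^{3/4}(\Pi^C/d)^{k-k_0}+\nu\eta .$$

Theorem 3.2 supplies this hypothesis at $k_0=k_*$.

**Theorem 3.4 (Global convergence).** Under Assumptions 2.1–2.3, with probability at least $1-2/\beta$, every least-squares problem in Algorithm 1 has a unique solution, and for all $k\ge k_*$,
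$$
\operatorname{err}_k\le d^{-1/4}\Big(\frac{\Pi^C}{d}\Big)^{k-k_*}+\frac{\Pi^C\nu}{\sqrt d},\qquad\text{where }\ \frac{\Pi^C}{d}\le d^{-1/2}.\tag{7}
$$

**Corollary 3.5 (Length of the burn-in).** On the same event, for $1\le k\le k_*$, the cosine of every principal angle between the spans of $H^{(k)}$ and $V$ is within a factor $\beta^C$ of $\min\{1,d^k/\sqrt{p_-}\}$. All these cosines are at most $d^{-1/4}$ when $1\le k\le k_*-2$. All the sines are at most $d^{-1/4}$ when $k=k_*$.

**Corollary 3.6 (Complexity and linear speedup).** Let $\nu=0$ and $0<\epsilon<1$. On the same event, $\operatorname{err}_k\le\epsilon$ for all
$$k\ge k_*+\lceil2\log(1/\epsilon)/\log d\rceil,$$
whatever the network and the partition. Each iteration uses $t$ rounds with $O(pr^2)$ numbers per message. If $|\mathcal J_i|=m/n$, steps 1, 3 and 4 cost each node $O(qpmr^2/n+pr^3)$ operations. The first term dominates when $n\le qm/r$.

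For example, take $p=m$, bounded $\mu,r,\kappa$, and $d=p^\alpha$ with fixed $\alpha\in(0,1)$. For large $p$, the error is below $p^{-10}$ after $O(1/\alpha)$ iterations.

Condition (2) arises because our bounds lose a factor $\Pi^C$ in each half-step of the burn-in. Geometric growth of this kind does occur in the iterates.

**Proposition 3.7 (Coherence can grow geometrically).** Let $p=m$, $r=1$, $\nu=0$ and $U=\mathbf 1/\sqrt p$. Let $V_1=\sqrt{\mu/p}$, with the other entries of the unit vector $V$ equal. Under Assumptions 2.2 and 2.3, for each fixed $1\le k\le k_*-2$, with probability at least $3/4$,
$$
\frac{|H^{(k)}|_\infty^2}{\|H^{(k)}\|^2}\ge\Big(\frac{\mu}{C\log p}\Big)^{2k}.
$$

Take $\mu=\log^2p$, equality in (2), and $k=k_*-2$. As $p\to\infty$, the coherence of the iterate is then $d^{\Omega(1)}$, which exceeds every power of $\log p$. ALS nevertheless converges by Theorem 3.4.

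## 4 Conclusion

Under incoherence, independent sampling with $q\le1/2$, and condition (2), plain ALS completes a matrix of known rank from a random start. It does so over any connected network with a positive spectral gap, without a stepsize, penalty, retraction or shared initial point.

Two limitations remain. Algorithm 1 uses several gossip rounds per iteration, whereas PLADOS uses one. We also have not shown that (2) is necessary for convergence. Proposition 3.7 suggests that a proof for polylogarithmic $d$ would have to follow the iterates through a phase in which they are coherent.

## Appendix A. Probabilistic estimates

### A.1 Concentration and the data

Call an event *negligible* if its probability is at most $p_+^{-10}$. We discard fewer than $p_+^9$ such events in total. Besides Chernoff's bound, we use three standard facts.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $P_i$ be independent centered matrices of dimensions at most $p_+$, with $\|P_i\|\le b$. Suppose $\|\sum\mathbb EP_iP_i^\top\|$ and $\|\sum\mathbb EP_i^\top P_i\|$ are at most $v$. Outside a negligible event, $\|\sum P_i\|\le C(\sqrt{v\log p_+}+b\log p_+)$.

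- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). If $\varphi$ is real-valued and $\Lambda$-Lipschitz in the Frobenius norm, then $|\varphi(Z_0)-\mathbb E\varphi(Z_0)|>u\Lambda/\sqrt m$ with probability at most $2e^{-u^2/2}$.

- **Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1), applied entrywise. For fixed symmetric $P$, outside a negligible event, $\|Z_0^\top PZ_0-m^{-1}\operatorname{tr}(P)I\|\le Cr\log p_+\,\|P\|_F/m$.

**Lemma A.1.** Let $\mathcal S=-\mathcal S$ be measurable, and let $\varphi:\mathcal S\to\mathbb R^r$ be odd and $\Lambda$-Lipschitz. The event that $Z_0\in\mathcal S$ and $\|\varphi(Z_0)\|>\Lambda\sqrt{30r\log p_+/m}$ is negligible.

*Proof.* Extend a coordinate $\varphi_i$ to the whole space by $g(x)=\inf_{y\in\mathcal S}\{\varphi_i(y)+\Lambda\|x-y\|_F\}$. The function $(g(x)-g(-x))/2$ is $\Lambda$-Lipschitz, agrees with $\varphi_i$ on $\mathcal S$, and has mean zero. Apply Gaussian concentration to each coordinate. ∎

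Let $E^\Omega$ have entries $\delta_{aj}E_{aj}/q$. Write $E^\Omega_\ell$ for this matrix if $\ell$ is even and for its transpose if $\ell$ is odd.

**Lemma A.2.** There is an absolute power $\lambda$ of $\Pi$, with $\lambda\ge\sqrt{30r\log p_+}$, such that the following bounds hold outside $O(p_+)$ negligible events. For both parities of $\ell$ and all $j$, row $j$ of $A_\ell$ has at most $2qp_\ell$ observed positions, and
$$
\|N\|\le\lambda\eta,\qquad\|\Xi\|\le\lambda\eta\sqrt{pm},\qquad\|E^\Omega\|\le\lambda\nu\eta,\qquad\|N\|_F^2\ge\frac1{4q},\tag{A1}
$$
$$
\|(N_\ell)_j\|\le\lambda(qp_{\ell+1})^{-1/2},\qquad\|F_j(U_\ell)\|\le\lambda\eta,\qquad|N_\ell U_\ell|_\infty\le\lambda\eta .\tag{A2}
$$
Let $\mathcal D$ be the set of data $(\delta,E)$ with these properties. On $\mathcal D$, all $X,X'\in\mathbb R^{p_\ell\times r}$ satisfy
$$
\begin{gathered}
\sqrt{p_{\ell+1}}\sum_a\big(|(A_\ell)_{ja}|+|(N_\ell)_{ja}|\big)\|X_a\|\lesssim|X|_\infty,\\
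\sum_a\big(1+|(\Xi_\ell)_{ja}|\big)\|X_a\|\|X'_a\|\le4|X|_\infty|X'|_\infty,\qquad\|Q_jX\|_F\le\sqrt{3/q}\,|X|_\infty,
\end{gathered}\tag{A3}
$$
$$
\Big(\frac1{p_{\ell+1}}\sum_j\|F_j(X)-F_j(X')\|_F^2\Big)^{1/2}\le\lambda\eta\,(|X|_\infty+|X'|_\infty)\,\|X-X'\|_F .\tag{A4}
$$

*Proof.* Chernoff's bound gives the counts of observed positions.

Consider a $p\times m$ matrix with independent centered entries, bounded by $\omega/q$ and of variance at most $\omega^2/q$. By matrix Bernstein, its norm is at most
$$C\omega\eta\sqrt{pm\log p_+}.\tag{A5}$$
Since $|Y^\star_{aj}|\le\mu r/\sqrt{pm}$, this applies to $N$, $\Xi$ and $E^\Omega$, with $\omega$ equal to $(\mu r+\nu)/\sqrt{pm}$, $1$ and $\nu/\sqrt{pm}$ respectively.

The sum $\|N\|_F^2$ has mean at least $(1-q)\|Y^\star\|_F^2/q\ge1/(2q)$. Its terms are independent and at most $\Pi^2/(q^2pm)$, so Chernoff's bound completes (A1).

Take $\omega=(\mu r+\nu)/\sqrt{pm}$. The entries of $A$ and $N$ are at most $\omega/q$ in size at observed positions and at most $\omega$ elsewhere. For $\Xi$ the bounds are $1/q$ and $1$. With the counts, this gives (A3) and the first bound in (A2). The other two bounds in (A2) follow from matrix Bernstein applied to $F_j(U_\ell)$ and $\sqrt{p_{\ell+1}}(N_\ell U_\ell)_j$. In both cases $v,b\lesssim1/(qp_\ell)\le\eta^2$.

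For (A4) we use a familiar device (see Bhojanapalli and Jain, 2014). The matrix with rows $\operatorname{vec}F_j(X)$ is $\Xi_\ell$ times the matrix with rows $X_a\otimes X_a$. Now combine (A1) with
$$\|X_a\otimes X_a-X'_a\otimes X'_a\|\le p_\ell^{-1/2}(|X|_\infty+|X'|_\infty)\|X_a-X_a'\|.\qquad∎$$

### A.2 Stability of the signal-free scheme

Put $B=(2\lambda)^{L+2}$, so that $B\lesssim_\beta1$. A *configuration* consists of data and a start $Z_0$. It is *regular through $-1$* if the data lie in $\mathcal D$ and $|Z_0|_\infty\le2B$. It is *regular through $\ell$* if, in addition, for $0\le s\le\ell$,
$$
|N_sZ_s|_\infty\le B\eta_s,\qquad\sigma_{\min}(Z_s)\ge1/B,\qquad\max_j\|F_j(Z_s)\|\le\eta^{1/2}.\tag{A6}
$$

Write (5) as
$$Z_{s+1}=\eta_s^{-1}N_sZ_s-R_s,\qquad(R_s)_j=\eta_s^{-1}(N_sZ_s)_j\,G_j(Z_s)^{-1}F_j(Z_s).$$
Under (A6) we have $\|G_j(Z_s)^{-1}\|\le2B^2$. Hence $Z_{s+1}$ is defined, and
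$$
|R_s|_\infty\le2B^3\eta^{1/2},\qquad|Z_{s+1}|_\infty\le2B.\tag{A7}
$$

A *line* means one row or one column of the data.

**Lemma A.3.** Let two configurations be regular through $\ell-1$, where $\ell\le L$.

(a) If they have the same data, then $\|R_s-R_s'\|_F\lesssim_\beta\eta^{1/2}(\eta/\eta_s)\|Z_s-Z_s'\|_F$ for $s<\ell$, and
$$\|Z_\ell-Z_\ell'\|_F\le(2\lambda)^\ell(\eta_\ell/\eta_0)\,\|Z_0-Z_0'\|_F .$$

(b) If they have the same start and their data differ in one line, then $\|Z_\ell-Z_\ell'\|_F\lesssim_\beta\eta\sqrt q$.

*Proof.* Fix $s<\ell$. Let $F_j,G_j$ and $F_j',G_j'$ be evaluated at $Z_s$ and $Z_s'$, each with its own data. We have
$$G_j^{-1}F_j-G_j'^{-1}F_j'=G_j^{-1}(F_j-F_j')+G_j^{-1}(G_j'-G_j)G_j'^{-1}F_j',$$
and $\|G_j-G_j'\|\le\|F_j-F_j'\|+4B\|Z_s-Z_s'\|_F$. Thus (A6) gives
$$
\|(R_s-R_s')_j\|\lesssim_\beta\frac{\eta^{1/2}}{\eta_s}\|(N_sZ_s-N_s'Z_s')_j\|+\frac{\|F_j-F_j'\|+\eta^{1/2}\|Z_s-Z_s'\|_F}{\sqrt{p_{s+1}}}.\tag{A8}
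$$

(a) Sum the squares in (A8) and use (A1) and (A4). This gives the bound on $R_s-R_s'$. Since $\beta^C\eta^{1/2}\le\lambda$, it follows that
$$
\|Z_{s+1}-Z_{s+1}'\|_F\le2\lambda(\eta/\eta_s)\|Z_s-Z_s'\|_F .\tag{A9}
$$
Iterate, noting that $\prod_{s<\ell}(\eta/\eta_s)=\eta_\ell/\eta_0$.

(b) We show that (A9) holds with an additional term $\beta^C\eta\sqrt q$. Iterating from $Z_0=Z_0'$ then proves the claim. Note that $p_s^{-1/2}\le\eta_s\sqrt q$ for every $s$.

Suppose first that the line is row $j_0$ of $N_s$. The argument in (a) applies to all other rows. By (A7), row $j_0$ contributes at most $4Bp_{s+1}^{-1/2}\le4B\eta\sqrt q$.

Suppose instead that the line is column $a$ of $N_s$. Two new terms appear. The first satisfies
$$\eta_s^{-1}\|(N_s-N_s')Z_s'\|_F\le2\lambda(\eta/\eta_s)\|(Z_s')_a\|\le4\lambda B\eta\sqrt q .$$
The second is the contribution $(\Xi_s-\Xi_s')_{ja}(Z'_s)_a^\top(Z'_s)_a$ to $F_j-F_j'$. By (A1), its root mean square over $j$ is at most $8\lambda B^2\eta p_s^{-1/2}\lesssim_\beta\eta\sqrt q$. Inserting both terms in (A8) finishes the proof. ∎

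### A.3 Proof of Lemma 3.1

By Lemma A.2 and Gaussian tail bounds, the configuration is regular through $-1$ outside $O(p_+)$ negligible events. Fix $\ell\le L$. We show that, outside at most $p_+^3$ negligible events, regularity through $\ell-1$ implies both (A6) and the bounds of Lemma 3.1 at index $\ell$. The bound $|Z_\ell|_\infty\le2B$ is already known.

*Linear functionals.* Fix data in $\mathcal D$, and let $\mathcal S$ be the set of starts that are regular through $\ell-1$. Replacing $Z_0$ by $-Z_0$ changes the sign of every $Z_s$. So $\mathcal S=-\mathcal S$, and $Z_\ell$ is odd on $\mathcal S$.

Let $v$ be any vector determined by the data. Since $m^{-1/2}=\eta_0\sqrt q$, Lemmas A.1 and A.3(a) give, outside a negligible event,
$$\|v^\top Z_\ell\|\le\lambda(2\lambda)^\ell\eta_\ell\sqrt q\,\|v\| .$$
Apply this to the rows of $N_\ell$, the columns of $U_\ell$, and the columns of each $Q_jU_\ell$. By (A2) and (A3),
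$$|N_\ell Z_\ell|_\infty\le B\eta_\ell,\qquad\|U_\ell^\top Z_\ell\|\lesssim_\beta\eta_\ell\sqrt q,\qquad\|U_\ell^\top Q_jZ_\ell\|\lesssim_\beta\eta .$$

*Smallest singular value.* Let $K_0=I$ and $K_{s+1}=\eta_s^{-1}N_sK_s$. Then
$$
Z_\ell-K_\ell Z_0=-\sum_{s<\ell}(\eta^{-1}N_{\ell-1})\cdots(\eta^{-1}N_{s+1})R_s ,\tag{A10}
$$
which has Frobenius norm $\lesssim_\beta\eta^{1/2}$ by (A7).

For $\ell\ge1$ we have $K_\ell^\top K_\ell=(m/p_-)(N^\top N/\eta^2)^\ell$. Jensen's inequality and (A1) give
$$
\frac1m\operatorname{tr}K_\ell^\top K_\ell=\frac1{p_-}\sum_{i\le p_-}\Big(\frac{\sigma_i(N)}\eta\Big)^{2\ell}\ge(q\|N\|_F^2)^\ell\ge4^{-\ell},\qquad\frac{\|K_\ell^\top K_\ell\|_F}m\lesssim_\beta p_-^{-1/2}\le\eta .
$$
Both final bounds also hold for $\ell=0$. Hanson–Wright and (A10) now yield $\sigma_{\min}(Z_\ell)\ge2^{-\ell-1}\ge1/B$.

*Gram matrices.* Fix $j$. Condition on the start and on all data outside the line that carries $Q_j$. If no value of this line makes the configuration regular through $\ell-1$, there is nothing to prove. Otherwise choose one such value, and let $Z_\ell'$ be the resulting matrix.

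Under the conditioning, $Z'_\ell$ is deterministic and $|Z_\ell'|_\infty\le2B$. Matrix Bernstein over the actual line, with $v,b\lesssim_\beta\eta^2$, gives $\|Z_\ell'^\top Q_jZ_\ell'\|\lesssim_\beta\eta$ outside a negligible event. Whenever the actual configuration is regular through $\ell-1$, Lemma A.3(b) and (A3) give
$$
\|Z_\ell^\top Q_jZ_\ell-Z_\ell'^\top Q_jZ_\ell'\|\le\|Z_\ell-Z_\ell'\|_F\big(\|Q_jZ_\ell\|_F+\|Q_jZ_\ell'\|_F\big)\lesssim_\beta\eta .
$$
The failure probability is bounded for every value of the conditioned variables, hence also unconditionally. Thus $\|F_j(Z_\ell)\|\lesssim_\beta\eta$, and in particular $\|F_j(Z_\ell)\|\le\eta^{1/2}$.

This proves (A6) at index $\ell$. Together with the bound on $F_j(U_\ell)$ in (A2), it also proves the stated estimates. Induction on $\ell$ completes the proof. ∎

## Appendix B. Signal growth

### B.1 Proof of Theorem 3.2

We work on the event of Lemma 3.1.

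*Size of the signal.* The matrix $\sqrt mV^\top Z_0$ is an $r\times r$ standard Gaussian matrix. The distance from each column to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-1/\beta$, all these distances exceed $1/(r\beta)$. Their reciprocals are the row norms of the inverse, so the inverse then has norm at most $r^{3/2}\beta$.

Lemma 3.1 bounds the norm of the matrix itself by $\beta^C$. Since $\kappa^L\le\beta^4$, part 1 follows.

*The model iterate.* Put
$$\bar X_\ell=Z_\ell+U_\ell M_\ell,\qquad\Gamma_\ell=\bar X_\ell^\top\bar X_\ell,\qquad\rho_\ell=1+\gamma_\ell .$$
Lemma 3.1 gives $\|U_\ell^\top Z_\ell x\|\le\frac12\|Z_\ell x\|$ for every $x$. Hence $\|\bar X_\ell x\|^2\ge\frac12(\|Z_\ell x\|^2+\|M_\ell x\|^2)$, and
$$
|\bar X_\ell|_\infty\lesssim_\beta\rho_\ell,\qquad\|\Gamma_\ell^{-1}\|\lesssim_\beta\rho_\ell^{-2}.\tag{B1}
$$
We also have
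$$
|A_\ell\bar X_\ell-N_\ell Z_\ell-\eta_\ell U_{\ell+1}M_{\ell+1}|_\infty\lesssim_\beta\eta\gamma_\ell .\tag{B2}
$$
For $\ell=0$ the matrix in (B2) vanishes. For $\ell\ge1$ it equals $N_\ell U_\ell M_\ell+U_{\ell+1}\Sigma U_\ell^\top Z_\ell$, and we use (A2), Lemma 3.1 and $\sqrt q\le\gamma_\ell$.

*One half-step.* Define $S_0=I$ and $S_{\ell+1}=\eta_\ell^{-1}S_\ell^{-\top}\Gamma_\ell$. Let $\varepsilon_\ell\gamma_\ell$ be the maximum of the left side of (6) over the inputs of half-step $\ell$. Then $\varepsilon_0=0$. Suppose that $\varepsilon_\ell\le\eta^{1/2}$ for some $\ell<L$. We drop the index $\ell$ from $\varepsilon,\gamma,\rho,\Gamma$ and $Z$.

After multiplication by $S_{\ell+1}$, row $j$ of any output has the form $\eta_\ell^{-1}\,bG^{-1}\Gamma$, where
$$
b=\sum_a\theta_a(A_\ell)_{ja}X_a,\qquad G=\sum_a\theta_a\big(1+(\Xi_\ell)_{ja}\big)X_a^\top X_a .
$$
Here $|X-\bar X_\ell|_\infty\le\varepsilon\gamma$, and $|\theta_a-1|\le p_+^{-2}$ by (3). The matrix $X$ and the weights may depend on the row and the node.

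Note that $p_+^{-2}\rho\le2\eta\gamma$. Thus (A3), (B2) and Lemma 3.1 give
$$
\sqrt{p_{\ell+1}}\,\big\|b-(N_\ell Z)_j-\eta_\ell(U_{\ell+1}M_{\ell+1})_j\big\|\le(\Pi^C\varepsilon+\beta^C\eta)\gamma ,\tag{B3}
$$
$$
\|G-\Gamma-F_j(Z)\|\lesssim_\beta(\eta+\varepsilon)\gamma\rho .\tag{B4}
$$
The coefficient of $\varepsilon$ in (B3) is only a power of $\Pi$, because it comes from (A3) alone. In (B4), the terms of $\bar X_\ell^\top Q_j\bar X_\ell-F_j(Z)$ and the weights contribute $\beta^C\eta\gamma\rho$. The difference $X-\bar X_\ell$ contributes $\beta^C\varepsilon\gamma\rho$.

By (B1) and (B4), $G$ is invertible and $\|G^{-1}\|\lesssim_\beta\rho^{-2}$. Moreover $\|G-G_j(Z)\|\lesssim_\beta\gamma\rho$. Set
$$\Phi=G^{-1}\Gamma,\qquad\Phi^0=I-G_j(Z)^{-1}F_j(Z).$$
Then $\|\Phi^0-I\|\lesssim_\beta\eta$, and
$$
\Phi-\Phi^0=-G^{-1}\big(G-\Gamma-F_j(Z)\big)+G^{-1}\big(G-G_j(Z)\big)G_j(Z)^{-1}F_j(Z).
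$$
Therefore $\|\Phi-\Phi^0\|\lesssim_\beta(\eta+\varepsilon)\gamma/\rho$, and in particular $\|\Phi\|\le2$.

By (5), $\eta_\ell(\bar X_{\ell+1})_j=(N_\ell Z)_j\Phi^0+\eta_\ell(U_{\ell+1}M_{\ell+1})_j$. Let $e$ be the row vector bounded in (B3). Then
$$
b\Phi-\eta_\ell(\bar X_{\ell+1})_j=e\,\Phi+(N_\ell Z)_j(\Phi-\Phi^0)+\eta_\ell(U_{\ell+1}M_{\ell+1})_j(\Phi-I).
$$
Use $|N_\ell Z|_\infty\lesssim_\beta\eta$ and $\eta_\ell|U_{\ell+1}M_{\ell+1}|_\infty\lesssim_\beta\gamma$, and divide by $\eta_\ell\gamma_{\ell+1}=\gamma_\ell$. This gives
$$
\varepsilon_{\ell+1}\le\big(\Pi^C+\beta^C\min\{1,\gamma_\ell\}\big)\,\varepsilon_\ell+\beta^C\eta .\tag{B5}
$$

*Accumulation.* When $\gamma_\ell<\eta$, the multiplier in (B5) is at most $\Pi^C+1$. Since $\gamma_0<\eta$ and $\gamma_{L-1}<\eta^{-2}$, at most three indices $\ell<L$ have $\gamma_\ell\ge\eta$. The product of all multipliers is therefore $\lesssim_\beta1$.

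Induction gives $\varepsilon_\ell\lesssim_\beta\eta$, which also maintains the hypothesis $\varepsilon_\ell\le\eta^{1/2}$. This proves part 2. The total failure probability is at most $1/p_++1/\beta\le2/\beta$. ∎

### B.2 Proof of Proposition 3.7

The ratio in the proposition is at least one, so we may assume $\mu\ge8$. Let $\ell=2k$. Here $\eta_0=\eta$, $K_\ell=(N^\top N/\eta^2)^k$ and $\gamma_\ell<\eta$. By Theorem 3.2, a multiple $h$ of $H^{(k)}$ satisfies $|h-Z_\ell|_\infty\lesssim_\beta\eta$.

By (A10) and Lemma A.3(a), the function $Z_\ell-K_\ell Z_0$ is odd and $\beta^C\eta^{1/2}$-Lipschitz on the starts that are regular through $\ell-1$. Apply Lemma A.1 to its first entry. Together with the norm bound after (A10), this gives
$$
\sqrt p\,|h_1-(K_\ell Z_0)_1|+\|h-K_\ell Z_0\|\lesssim_\beta\eta^{1/2}.\tag{B6}
$$

Outside a negligible event, the first column has at least $qp/2$ observed entries. Then $\|Ne_1\|^2\ge\mu\eta^2/8$, and Jensen's inequality gives
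$$\|K_\ell e_1\|^2=e_1^\top(N^\top N/\eta^2)^\ell e_1\ge(\mu/8)^\ell .$$
Given the data, $\sqrt p(K_\ell Z_0)_1$ is Gaussian with this variance. So $p(K_\ell Z_0)_1^2\ge(\mu/8)^\ell/400$ with probability at least $0.95$.

Apply (A5) with $\omega=1/p$ to $N$ with its first column set to zero. It gives $\sigma_2(N)\le C\eta\sqrt{\log p}$. The conditional mean of $\|K_\ell Z_0\|^2$ is therefore
$$\frac1p\sum_i\Big(\frac{\sigma_i(N)}\eta\Big)^{2\ell}\le(C\log p)^\ell+\frac{\lambda^{2\ell}}p\le(C\log p)^\ell+1 .$$
By Markov's inequality, $\|K_\ell Z_0\|^2$ is at most twenty times this with probability at least $0.95$. Combine the two estimates with (B6) and enlarge $C$. The failure probability is at most $0.1+3/\beta\le1/4$. ∎

## Appendix C. Local contraction and rate proofs

### C.1 Proof of Lemma 3.3

*Coordinates.* Define $\chi_\ell(X)=X(U_\ell^\top X)^{-1}-U_\ell$. It depends only on the span of $X$, and $U_\ell^\top\chi_\ell(X)=0$.

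Let $S\in\{I,\Sigma\}$, and consider the ball $|X-U_\ell S|_\infty\le\eta^{1/4}$. On this ball, (A2) and (A3) give $\|G_j(X)^{-1}\|\le2\kappa^2$ and $\|(U_\ell^\top X)^{-1}\|\le2\kappa$. Two consequences follow there.

- By (A3), $T_\ell$ is $\Pi^C$-Lipschitz in $|\cdot|_\infty$.
- The map $\chi_\ell$ vanishes at $U_\ell S$ and is $\Pi^C$-Lipschitz in both $|\cdot|_\infty$ and $\|\cdot\|_F$.

*An unweighted half-step.* Let $X=U_\ell+\Delta$, with $U_\ell^\top\Delta=0$ and $|\Delta|_\infty\le\eta^{1/3}$. By (4),
$$
T_\ell(X)X^\top X=U_{\ell+1}\Sigma+\mathcal E(\Delta),\qquad\mathcal E(\Delta)_j=(N_\ell X)_j-(A_\ell X)_jG_j(X)^{-1}F_j(X).\tag{C1}
$$
From (A2) and (A3),
$$|\mathcal E(0)|_\infty\lesssim\eta,\qquad|\mathcal E(\Delta)-\mathcal E(\Delta')|_\infty\lesssim|\Delta-\Delta'|_\infty .$$

The Frobenius norm gains a factor $\eta$. Indeed, $A_\ell(X-X')=N_\ell(\Delta-\Delta')$, and the identity used for (A8) gives
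$$
\|\mathcal E(\Delta)_j-\mathcal E(\Delta')_j\|\lesssim\|(N_\ell(\Delta-\Delta'))_j\|+\frac{\|F_j(X)-F_j(X')\|+\|F_j(X')\|\,\|\Delta-\Delta'\|_F}{\sqrt{p_{\ell+1}}}.
$$
Apply (A1), and apply (A4) to the pairs $(X,X')$ and $(X',0)$. We obtain
$$\|\mathcal E(\Delta)-\mathcal E(\Delta')\|_F\lesssim\eta\|\Delta-\Delta'\|_F .$$
Finally, the normal equations give $\mathcal E(0)_j=(E^\Omega_\ell U_\ell)_jG_j(U_\ell)^{-1}$, so $\|\mathcal E(0)\|_F\lesssim\nu\eta$.

The coordinate of the output is $\chi_{\ell+1}(U_{\ell+1}\Sigma+\mathcal E(\Delta))$, which obeys the same four estimates. Let $\Psi$ be the composition of the even and the odd half-step in these coordinates. On the ball $|\Delta|_\infty\le\eta^{1/2}$,
$$
\begin{aligned}
|\Psi(0)|_\infty&\lesssim\eta,&\qquad|\Psi(\Delta)-\Psi(\Delta')|_\infty&\lesssim|\Delta-\Delta'|_\infty,\\
\|\Psi(0)\|_F&\lesssim\nu\eta,&\|\Psi(\Delta)-\Psi(\Delta')\|_F&\lesssim\eta^2\|\Delta-\Delta'\|_F .
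\end{aligned}\tag{C2}
$$

*The effect of gossip.* Let $\Delta_k=\chi_0(H^{(k)})$ and suppose $|\Delta_k|_\infty\le\eta^{1/2}$. After a change of basis, $H:=H^{(k)}=V+\Delta_k$. With the weights $\theta_j$ of node $i$,
$$
X_a^{(i,k)}=(U\Sigma)_a+\Big(\sum_j\theta_j\frac{\delta_{aj}}qe_{aj}H_j\Big)\Big(\sum_j\theta_j\frac{\delta_{aj}}qH_j^\top H_j\Big)^{-1},\qquad e_{aj}=E_{aj}-(U\Sigma)_a(\Delta_k)_j^\top .
$$
The matrix being inverted is within $1/2$ of $I$, and $|e_{aj}|\lesssim(\nu+|\Delta_k|_\infty)/\sqrt{pm}$. Setting all weights equal to one gives $T_0(H)$. Thus (3) implies
$$
|X^{(i,k)}-T_0(H)|_\infty\lesssim p_+^{-2}(\nu+|\Delta_k|_\infty).\tag{C3}
$$

Row $j$ of $H^{(k+1)}$ is row $j$ of $T_1(X^{(i,k)})$ for the node holding column $j$. In $|\cdot|_\infty$, the matrices $X^{(i,k)}$ and $T_0(H)$ are within $\Pi^C\eta^{1/2}$ of $U\Sigma$. Their images under $T_1$ are within $\Pi^C\eta^{1/2}$ of $V$. The Lipschitz bounds for $T_1$ and $\chi_0$ therefore give
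$$
|\Delta_{k+1}-\Psi(\Delta_k)|_\infty\lesssim p_+^{-2}(\nu+|\Delta_k|_\infty).\tag{C4}
$$

*Invariance of the ball.* The hypothesis gives $|\Delta_{k_0}|_\infty\lesssim\eta^{3/4}$. Let $\Delta^\circ_u=\Psi^u(\Delta_{k_0})$. Its first increment is $\lesssim\eta^{3/4}$ in both norms. As long as this orbit stays in the ball, (C2) gives
$$
|\Delta^\circ_{u+1}-\Delta^\circ_u|_\infty\lesssim\eta^{3/4}\min\{\Pi^{Cu},\ \sqrt m\,d^{-u/2}\}.
$$
Use the first bound for $u<\lceil\log m/\log d\rceil$ and the second afterwards. The increments then sum to at most $\beta^C\eta^{3/4}$. By induction, $|\Delta_u^\circ|_\infty\le\eta^{1/2}/2$ for all $u$.

As long as the actual iterates stay in the ball, (C2) and (C4) give $\|\Delta_{k_0+u}-\Delta^\circ_u\|_F\lesssim p_+^{-2}$. Hence $|\Delta_{k_0+u}-\Delta^\circ_u|_\infty\lesssim p_+^{-3/2}$, which is less than $\eta^{1/2}/2$. A second induction shows that they stay in the ball forever. In particular, all later iterates are well defined.

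*The rate.* By (C2), (C4) and $p_+^{-3/2}\le\eta^2$,
$$\|\Delta_{k+1}\|_F\le\Pi^C\big(\eta^2\|\Delta_k\|_F+\nu\eta\big),\qquad\text{so}\qquad\|\Delta_k\|_F\lesssim\eta^{3/4}(\Pi^C/d)^{k-k_0}+\nu\eta .$$
Since $H^\top H=I+\Delta_k^\top\Delta_k$, equations (C1) and (C3) give $\|X^{(i,k)}-U\Sigma\|_F\lesssim\|\Delta_k\|_F+\nu\eta$. The lemma now follows from
$$
\|\widehat Y^{(k)}-Y^\star\|_F\le\|H\|_F\max_i\|X^{(i,k)}-U\Sigma\|+\|\Delta_k\|_F,\qquad d_s(X,U)\le\frac{\sqrt2\,\|X-U\Sigma\|_F}{\sigma_{\min}(X)} .\qquad∎
$$

### C.2 Proof of Theorem 3.4 and its corollaries

Work on the event of Theorem 3.2. Multiply (6) at $\ell=L$ by $M_L^{-1}$. Since $\gamma_L\ge\eta^{-1}$,
$$
|H^{(k_*)}S_LM_L^{-1}-V|_\infty\lesssim_\beta\gamma_L^{-1}+\eta\le2\eta .\tag{C5}
$$
The left side is thus at most $\eta^{3/4}$, and Lemma 3.3 applies with $k_0=k_*$. As $\Pi^C\eta^{3/4}\le d^{-1/4}$, this proves Theorem 3.4.

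For Corollary 3.5, let $\ell=2k$ and $X=H^{(k)}S_\ell$. By (6), (B1) and Lemma 3.1, the singular values of $X$ are within a factor $\beta^C$ of $1+\gamma_\ell$. Those of $V^\top X$ are within a factor $\beta^C$ of $\gamma_\ell$. Every cosine lies between $\sigma_{\min}(V^\top X)/\|X\|$ and $\|V^\top X\|/\sigma_{\min}(X)$, and $\gamma_{2k}=d^k/\sqrt{p_-}$. This gives the first claim. For $k\le k_*-2$ we have $\gamma_{2k}<\eta$, which gives the bound on the cosines. The bound on the sines follows from (C5).

For Corollary 3.6, the iteration count follows from (7). On $\mathcal D$, each column has at most $2qp$ observed entries. Steps 1 and 4 therefore cost $O(qpr^2+r^3)=O(qpr^2)$ operations per column, and step 3 costs $O(pr^3)$. ∎
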